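# Optimal Oracle Inequalities for Thresholded Ensembles of Many Learners under Weighted Misclassification Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Super Learner with joint thresholding selects a convex combination of $K$ risk scores and a cutoff by minimizing a cross-validated weighted misclassification risk. Its known guarantee has remainder $O(\log n/\sqrt n)$, but compares it only with the best rule on a grid of polynomial size. We ask what remainder is possible against all weights and cutoffs when the library is large and the scores lie in $[0,1]$.

The answer depends on the distance $M$ between the oracle's score and its cutoff. Let $w(Y)$ be the cost of misclassifying the outcome $Y$. For a fixed number of folds, a penalized form of joint thresholding has a remainder of order at most
$$\inf_{s\ge0}\Big\{\mathrm E\,\frac{w(Y)}{1+sM^2}+\frac{s\log K}{n}\Big\}.$$
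For $K\ge n^2$ and large $n$ we prove a matching minimax lower bound. It holds for every distribution of $M$ on $(0,1/2]$ and every false-negative weight $\lambda$, at prevalence $1-\lambda$, with absolute constants. In this regime, for fixed $\lambda$ and $\log K=o(n)$, the rate $\sqrt{\log K/n}$ is attainable if and only if $\mathrm E M^{-2}<\infty$. For uniformly distributed $M$ the optimal rate is $(\log K/n)^{1/3}$.

## 1 Introduction

Many clinical decisions are made by comparing a risk score with a cutoff, and the two kinds of error seldom cost the same. When $K$ scores are available, the Super Learner (SL) of van der Laan et al. (2007) combines them with weights chosen by cross-validation. Xu et al. (2018) proposed *joint thresholding*, in which the weights and the cutoff are chosen together under a weighted misclassification loss. Using an inequality of van der Vaart et al. (2006), they showed that this procedure comes within $O(\log n/\sqrt n)$ of the best rule on a grid of at most $n^q$ parameter values.

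Such a grid is very coarse when $K$ is large. For other losses, a large library does little harm even without a grid. Under squared error, the best convex combination can be matched to within $O(\sqrt{\log K/n})$ (Tsybakov, 2003; Lecué, 2013), and the same holds for the hinge loss (Lecué, 2007). Thresholding changes this. The classifiers form a class whose Vapnik–Chervonenkis (VC) dimension is of order $K$, so the worst-case remainder is of order $\min\{1,\sqrt{K/n}\}$. Kamalaruban and Williamson (2018) give VC lower bounds under unequal costs, and Kontorovich and Larsen (2026) give a finer dimension-dependent analysis of halfspaces.

To do better, one can use the fact that few scores lie very close to the cutoff. Schapire et al. (1998) and Koltchinskii and Panchenko (2002) proved bounds of this kind for voting classifiers. Grønlund et al. (2019) gave lower bounds, and Larsen and Schalburg (2025) obtained a bound that is tight in terms of the error rate at a single margin $t$. When the risk is bounded away from zero, these results give a remainder of order $P(M\le t)+t^{-1}\sqrt{\log K/n}$, where $M$ is the distance from score to cutoff. For uniform $M$ this is $(\log K/n)^{1/4}$. Wei and Ma (2020) used the average inverse squared margin, with additional logarithmic factors, for classifiers with no training error.

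We determine the optimal remainder for large libraries as a function of the whole distribution of $M$. The upper bound needs only bounded scores, and the procedure does not need to know this distribution. The lower bound applies to all procedures, including those that do not output a thresholded ensemble. For uniform $M$ the exponent improves from $1/4$ to $1/3$. The latter exponent also appears, up to lower-order factors, in the noiseless classification problem with Barron boundaries studied by Petersen and Voigtlaender (2021).

The main step is a new bound on the Rademacher complexity of thresholded convex combinations. Ordinary chaining adds the contributions of the different scales of $M$, whereas the correct answer is the square root of the sum of their squares. We obtain it by alternating Maurey's sampling method (Pisier, 1981) with conditional expectation, so that all scales share one entropy budget of order $\log K$. The argument uses chaining with mutual information (Asadi et al., 2018). It is related in spirit to the use of convexity in chaining by van Handel (2018).

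Section 2 defines the loss and the margin. Section 3 shows that joint thresholding needs modification for large libraries, and Section 4 gives the modified procedure. Section 5 states the lower bound, and Section 6 works out particular cases. Section 7 discusses limitations. Proofs of the theorems are in the appendix.

## 2 Weighted Misclassification Loss and Margins

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, with $Y\in\{0,1\}$. Fix $\lambda\in(0,1)$, and put $w(1)=\lambda$ and $w(0)=1-\lambda$. A classifier $Q$ has risk
$$R_\lambda(Q)=\mathrm E\big[w(Y)\mathbf 1\{Q(X)\ne Y\}\big].$$
Every risk is at most $\kappa=\mathrm E\,w(Y)$. With $\eta(x)=P(Y=1\mid X=x)$, the Bayes rule is $Q_0=\mathbf 1\{\eta\ge1-\lambda\}$, and
$$R_\lambda(Q)-R_\lambda(Q_0)=\mathrm E\big[\,|\eta(X)-(1-\lambda)|\,\mathbf 1\{Q(X)\ne Q_0(X)\}\big].\tag{1}$$

The library has $K\ge2$ learners, each returning scores in $[0,1]$. We write $L=\log(2K)$. The data are divided, independently of their values, into $D$ folds of size $m=n/D$. Let $Z_i\in[0,1]^K$ be the scores given to $X_i$ by the learners trained without its fold. Given the data outside fold $d$, the pairs $(Z_i,Y_i)$ in that fold are independent with a common law $P_d$. If the scores are fixed in advance, we also allow $D=1$.

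Let $\theta=(\alpha,c)$, where $\alpha$ is a probability vector of length $K$ and $c\in[0,1]$. Define
$$g_\theta(z)=\sum_{k=1}^K\alpha_kz_k-c,\qquad Q_\theta(z)=\mathbf 1\{g_\theta(z)\ge0\}.$$
As in Xu et al. (2018), we evaluate $\theta$ by its true risk averaged over the splits. Writing $Pf=\int f\,dP$, this risk and its cross-validated estimate are
$$R(\theta)=\frac1D\sum_{d=1}^DP_d\big[w(Y)\mathbf 1\{Q_\theta(Z)\ne Y\}\big],\qquad \widehat R(\theta)=\frac1n\sum_{i=1}^nw(Y_i)\mathbf 1\{Q_\theta(Z_i)\ne Y_i\}.$$

We call $M=|g_\theta(Z)|$ the *margin* of $\theta$. It is a property of the score and does not involve the outcome. It differs from the margin in the low-noise condition of Audibert and Tsybakov (2007), which concerns $\eta$. We never assume that a score estimates $\eta$.

## 3 Super Learner with Joint Thresholding for Large Libraries

Without a grid, joint thresholding minimizes $\widehat R(\theta)$ over all $\theta$. The next example shows that this can fail even when one learner gives the Bayes rule with margin $1/2$.

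**Example.** Let $\lambda=1/2$, $K\ge n^2$ and $n\to\infty$. The scores $(z_1,\dots,z_K)$ do not depend on the training data, and $z_1$ is a fair coin.

- With probability $1/10$ an observation is *informative*: $Y=z_1$, and $z_k=1-z_1$ for all $k\ge2$.
- Otherwise $Y$ is an independent fair coin, and $(z_2,\dots,z_K)$ is the indicator vector of an independent uniform index.

The rule $\mathbf 1\{z_1\ge1/2\}$ is a Bayes rule.

If $\alpha_1>1/2$, every uninformative observation with $z_1=1$ scores above every one with $z_1=0$. Any cutoff then gives a rule that is constant on one of these two groups. Its empirical error frequency is at least $9/40-o_P(1)$, uniformly over such rules.

Now spread the weight equally over the indices of the uninformative observations with $Y=1$, and let $c$ be this common weight. This rule errs only on informative observations and on observations that share an index. Its error frequency is at most $1/10+o_P(1)$.

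Hence, with probability tending to one, every minimizer of $\widehat R$ has $\alpha_1\le1/2$. Informative positives then score no higher than informative negatives, so the excess risk is at least $1/40$.

## 4 Super Learner with Penalized Joint Thresholding

We add a charge for observations whose scores lie near the cutoff. For $s\ge0$ let
$$\psi_s(u)=\frac1{1+su^2},$$
and define
$$\widehat G(\theta,s)=\frac1n\sum_{i=1}^nw(Y_i)\psi_s(g_\theta(Z_i))+\frac{sL}m,\qquad G(\theta,s)=\frac1D\sum_{d=1}^DP_d\big[w(Y)\psi_s(g_\theta(Z))\big]+\frac{sL}m.$$
Given a constant $A$, the procedure is as follows.

1. Compute the cross-validated scores $Z_1,\dots,Z_n$.
2. Find $(\hat\theta,\hat s)$ that minimizes $\widehat R(\theta)+A\,\widehat G(\theta,s)$ to within $1/m$, over all $\theta$ and all $s\in\{1,2,4,\dots\}$.
3. Use the weights and cutoff in $\hat\theta$.

**Theorem 1.** *There are absolute constants $A$ and $C$ such that, for every $\lambda$, every distribution of $(X,Y)$ and every library with scores in $[0,1]$,*
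$$\mathrm E\,R(\hat\theta)\le\mathrm E\inf_\theta\Big\{R(\theta)+C\inf_{s\ge0}G(\theta,s)\Big\}.$$

The proof is in Appendices A1 and A2. The infimum is inside the expectation, so the oracle may depend on the data. Since $\psi_{s/\sqrt D}\le\sqrt D\,\psi_s$, replacing $m$ by $n$ in the remainder costs at most a factor $\sqrt D$.

The penalty resembles those used for low-density separation in semi-supervised learning (Chapelle & Zien, 2005). Here its slowly decaying tail is essential, as we show in Section 6.

## 5 Lower Bound for Every Margin Distribution

For the lower bound it suffices to consider fixed scores, so we take $X=Z\in[0,1]^K$. Let $\mu$ be any probability measure on $(0,1/2]$. Let $\mathcal P(K,\lambda,\mu)$ consist of the laws of $(Z,Y)$ with $P(Y=1)=1-\lambda$ for which there is a $\theta^*$ such that

- $Q_{\theta^*}$ is a Bayes rule;
- the margin of $\theta^*$ has law $\mu$ in each outcome class.

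At this prevalence the two constant classifiers have equal risk, and minimizing the risk is the same as maximizing the Youden index. Here $\kappa=2\lambda(1-\lambda)$. Define
$$b(s)=\kappa\int\psi_s\,d\mu,\qquad \Delta_n=\inf_{s\ge0}\Big\{b(s)+\frac{sL}n\Big\},$$
and the minimax excess risk
$$\mathcal R_n=\inf_{\widehat Q}\ \sup_{P\in\mathcal P(K,\lambda,\mu)}\big\{\mathrm E\,R_\lambda(\widehat Q)-R_\lambda(Q_{\theta^*})\big\}.$$
The infimum is over all procedures that map $n$ observations to a classifier. They may be randomized and may depend on $\mu$.

**Theorem 2.** *There are absolute constants $c_0,C>0$ such that the following hold for every $\lambda\in(0,1)$ and every $\mu$ on $(0,1/2]$.*

*(a) If $s\ge1$ and $K\ge Cs$, then*
$$\mathcal R_n\ge c_0\min\Big\{b(s),\ \sqrt{\frac{b(s)\,s\log(K/s)}n}\Big\}.$$

*(b) If $n\ge C$ and $K\ge n^2$, then*
$$c_0\,\Delta_n\le\mathcal R_n\le C\,\Delta_n.$$

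The proof is in Appendix A3. Part (b) requires no regularity of $\mu$, and both $\mu$ and $\lambda$ may change with $n$.

## 6 Applications to Particular Margin Distributions

Put $\varepsilon=L/(n\kappa)$, so that $\Delta_n=\kappa\inf_s\{\int\psi_s\,d\mu+s\varepsilon\}$. Thus $n\kappa$ acts as an effective sample size. Except in the last paragraph of this section, we assume the conditions of Theorem 2(b) and $\varepsilon\le1/2$.

**Power laws.** Let $\mu((0,t])=(2t)^\gamma$ for $t\le1/2$. Direct integration gives the second column of Table 1, and minimization over $s$ gives the third.

*Table 1. Orders of magnitude, with constants depending only on $\gamma$.*

| Exponent | $\int\psi_s\,d\mu$ for $s\ge2$ | $\mathcal R_n$ |
|---|---|---|
| $0<\gamma<2$ | $s^{-\gamma/2}$ | $\kappa\,\varepsilon^{\gamma/(\gamma+2)}$ |
| $\gamma=2$ | $s^{-1}\log s$ | $\kappa\sqrt{\varepsilon\log(1/\varepsilon)}$ |
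| $\gamma>2$ | $s^{-1}$ | $\kappa\sqrt\varepsilon$ |

The case $\gamma=1$ represents a score with a bounded, positive density at the cutoff. It gives
$$\mathcal R_n\asymp\{\lambda(1-\lambda)\}^{2/3}\Big(\frac{\log K}n\Big)^{1/3}.$$
So, for fixed $\lambda$ and $K=n^2$, no procedure has remainder $O(\log n/\sqrt n)$ against the full oracle. Combined with the theorem of Xu et al. (2018), this shows that every grid of at most $n^q$ points misses the full oracle by at least order $(\log n/n)^{1/3}$ for some distribution in the class.

**The square-root rate.** For any fixed $\mu$,
$$\frac{\Delta_n}{\kappa\sqrt\varepsilon}\longrightarrow2\Big(\int u^{-2}\,d\mu(u)\Big)^{1/2}\quad\text{as }\varepsilon\to0,$$
where the limit may be infinite. To see this, note that $V(s)=s\int\psi_s\,d\mu$ increases to $V(\infty)=\int u^{-2}d\mu$. The ratio is the infimum of $V(s)/(s\sqrt\varepsilon)+s\sqrt\varepsilon$, so it is at most $2\sqrt{V(\infty)}$. For any fixed $s_0$, the expression is at least $2\sqrt{V(s_0)}$ on $s\ge s_0$, and it tends to infinity uniformly on $s\le s_0$. Letting $s_0\to\infty$ proves the limit.

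Thus, for fixed $\lambda$ and $\mu$, the rate $\sqrt{\log K/n}$ is attainable exactly when $\mathrm EM^{-2}<\infty$.

**The tail of the penalty.** Theorem 1 becomes false, for any procedure, if $\psi_s(u)$ is replaced by $k(\sqrt s\,|u|)$ with $k(x)=o(x^{-2})$ as $x\to\infty$. For $\mu$ concentrated at $1/2$, the remainder would be $o(\kappa\sqrt\varepsilon)$, contradicting Theorem 2(b).

**Smaller libraries.** Take uniform $\mu$ and $s=K/C$ in Theorem 2(a). For $C\le K\le(n\kappa)^{2/3}$, this shows that $\mathcal R_n$ is at least of order $K^{1/4}\sqrt{\kappa/n}$. In this range a polynomial dependence on $K$ is unavoidable, even when the oracle score has a bounded density.

## 7 Summary and Discussion

For libraries of at least $n^2$ bounded scores, the optimal remainder against the best thresholded ensemble is an explicit function of the oracle's margin distribution. One penalized version of joint thresholding attains it for all margin distributions. The unpenalized version need not be consistent.

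The results have several limitations. Like the theorem of Xu et al. (2018), Theorem 1 concerns learners trained within the splits, and it does not cover refitting them on all the data. The lower bound uses fixed scores, so it does not address the factor $\sqrt D$. It is stated at prevalence $1-\lambda$, and we do not claim that the bounds match at every prevalence or for small $K$. Finally, our constant $A$ is too large for direct use and the objective is nonconvex. The results describe what is statistically possible and do not supply an efficient algorithm.

## Appendix

Throughout, $C$ is an absolute constant that may change from line to line. We use natural logarithms, and write $H$ for entropy and $I$ for mutual information. Approximate minimizers are taken to be measurable.

### A1. A Rademacher Inequality for Thresholded Ensembles

Let $h_1,\dots,h_N\in[-1,1]^m$. For a probability vector $\beta$ of length $N$, write $g_i(\beta)=\sum_k\beta_kh_{ki}$. Let $\epsilon=(\epsilon_1,\dots,\epsilon_m)$ be independent uniform signs.

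**Lemma 1.** *There is an absolute constant $C_1$ such that, for all $w_1,\dots,w_m\in[0,1]$ and $s\in\{1,2,4,\dots\}$,*
$$\mathrm E\sup_\beta\sum_{i=1}^mw_i\Big[\epsilon_i\mathbf 1\{g_i(\beta)\ge0\}-C_1\psi_s(g_i(\beta))\Big]\le8s\log N.$$

*Proof.* It suffices to prove the bound with the supremum replaced by evaluation at an arbitrary probability vector $\beta_0=\beta_0(\epsilon)$.

Write $s=2^J$ and $s_j=2^{J-j}$. For $j=0,\dots,J$, given everything constructed so far, let $W_j$ be a sequence of $s_j$ independent indices drawn from $\beta_j$, and set
$$\beta_{j+1}=\mathrm E[\beta_j\mid W_j].$$
Let $W_{J+1}$ be a constant and put $\beta_{J+2}=\mathrm E\beta_{J+1}$. All these variables take finitely many values, and
$$\epsilon\to\beta_0\to W_0\to\beta_1\to W_1\to\cdots$$
is a Markov chain.

*Step 1: the scales share one entropy budget.* Put $I_j=I(\beta_j;W_j)$, so that $I_{J+1}=0$. Put
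$$H_j=\mathrm E\Big[-\sum_k\beta_{jk}\log\beta_{jk}\Big]\in[0,\log N].$$
Fix $j\le J$. Let $W'$ be another sample of $s_j$ indices from $\beta_j$, conditionally independent of the chain given $\beta_j$. Then
$$I_j=I(\beta_j;W')\le I(\beta_j;W_{j+1})+H(W'\mid W_{j+1})-H(W'\mid\beta_j,W_{j+1}).$$
The first term is at most $I_{j+1}$ by data processing, and the last entropy equals $s_jH_j$. By the Markov property, each coordinate of $W'$ has conditional law
$$\mathrm E[\beta_j\mid W_{j+1}]=\mathrm E\big[\mathrm E[\beta_j\mid W_j]\mid W_{j+1}\big]=\beta_{j+2}$$
given $W_{j+1}$. Subadditivity of entropy gives $H(W'\mid W_{j+1})\le s_jH_{j+2}$. Therefore
$$I_j\le I_{j+1}+s_j(H_{j+2}-H_j).$$
Divide by $s_j=2s_{j+1}$ and sum over $j$. The entropy differences telescope to at most $2\log N$, so $\sum_{j=0}^JI_j/s_j\le4\log N$.

Let $e_j=\mathrm E[\epsilon\mid W_j]$. Pinsker's inequality, independence of the signs and data processing give
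$$\mathrm E\|e_j\|_2^2\le2\sum_iI(\epsilon_i;W_j)\le2I(\epsilon;W_j)\le2I_j.$$
Hence
$$\sum_{j=0}^J\frac{\mathrm E\|e_j\|_2^2}{s_j}\le8\log N.\tag{2}$$

*Step 2: classifications change only near the cutoff.* Fix $i$. Let $u_j=g_i(\beta_j)$, and let $\bar u_j$ be the average of $h_{ki}$ over the indices $k$ in $W_j$. Then $u_{j+1}=\mathrm E[u_j\mid W_j]$.

By Hoeffding's lemma, $\mathrm E[e^{2\sqrt{s_j}|\bar u_j-u_j|}\mid\beta_j]\le\Lambda$, where $\Lambda=2e^2$. For $0<a\le\sqrt{s_j}$, Jensen's inequality then gives $\mathrm E[e^{2a|\bar u_j-u_j|}\mid\beta_j]\le\Lambda^{a/\sqrt{s_j}}$. Consequently,
$$
\begin{aligned}
\mathrm Ee^{-a|u_{j+1}|}
&\le\mathrm Ee^{a|u_{j+1}-\bar u_j|-a|\bar u_j|}
\le\mathrm Ee^{a|u_j-\bar u_j|-a|\bar u_j|}\\
&\le\mathrm Ee^{2a|u_j-\bar u_j|-a|u_j|}
\le\Lambda^{a/\sqrt{s_j}}\,\mathrm Ee^{-a|u_j|}.
\end{aligned}\tag{3}
$$
The first and third inequalities use the triangle inequality. The second is conditional Jensen's inequality given $W_j$, which determines $\bar u_j$.

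Put $v_{ji}=\mathbf 1\{u_j\ge0\}-\mathbf 1\{u_{j+1}\ge0\}$ for $j\le J$. If $v_{ji}\ne0$, then zero lies between $u_j$ and $u_{j+1}$, so
$$|\bar u_j|\le\max\{|u_j-\bar u_j|,\ |u_{j+1}-\bar u_j|\}.$$
Thus $\mathrm E|v_{ji}|$ is at most the sum of the second and third expectations in (3). Take $a=\sqrt{s_j}$ and apply (3) at levels $j,j-1,\dots,0$. Since $\sum_{l\le j}\sqrt{s_j/s_l}<4$, we obtain
$$\mathrm E|v_{ji}|\le2\Lambda^4\,\mathrm Ee^{-\sqrt{s_j}\,|g_i(\beta_0)|}.\tag{4}$$
Define also $v_{J+1,i}=\mathbf 1\{u_{J+1}\ge0\}$. Then (4) holds trivially for $j=J+1$, where $s_{J+1}=1/2$, because $|g_i(\beta_0)|\le1$.

*Step 3: summation.* We have $\mathbf 1\{g_i(\beta_0)\ge0\}=\sum_{j=0}^{J+1}v_{ji}$. For $j\ge1$, the variable $v_{ji}$ is a function of $(W_{j-1},W_j)$, and $\mathrm E[\epsilon\mid W_{j-1},W_j]=e_{j-1}$. The arithmetic–geometric mean inequality and $w_i^2v_{ji}^2\le w_i|v_{ji}|$ give
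$$\mathrm E\sum_iw_i\epsilon_iv_{ji}=\mathrm E\sum_iw_ie_{j-1,i}v_{ji}\le\frac s{s_{j-1}}\mathrm E\|e_{j-1}\|_2^2+\frac{s_j}s\sum_iw_i\mathrm E|v_{ji}|.$$
For $j=0$ the last term alone is an upper bound, since $s_0=s$. Summing and using (2) and (4),
$$\mathrm E\sum_iw_i\epsilon_i\mathbf 1\{g_i(\beta_0)\ge0\}\le8s\log N+2\Lambda^4\sum_iw_i\,\mathrm E\sum_{j=0}^{J+1}\frac{s_j}se^{-\sqrt{s_j}|g_i(\beta_0)|}.$$
The sum of $x^2e^{-x}$ along any geometric sequence of ratio $\sqrt2$ is bounded by an absolute constant. Hence, for every real $u$,
$$\sum_j\frac{s_j}se^{-\sqrt{s_j}|u|}\le\min\Big\{2,\frac C{su^2}\Big\}\le C\psi_s(u).$$
This proves the lemma. $\square$

### A2. Justification of the Oracle Inequality

We first consider one fold and condition on its training data. Write $P=P_d$, and let $P_m$ be the empirical law of the fold. Define
$$f_\theta(z,y)=w(y)(1-2y)Q_\theta(z),\qquad\phi_{\theta,s}(z,y)=w(y)\psi_s(g_\theta(z)).$$
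The loss of $Q_\theta$ equals $\lambda y+f_\theta(z,y)$, so differences of risks involve only $f_\theta$. Put
$$G_d=P\phi_{\theta,s}+sL/m,\qquad\widehat G_d=P_m\phi_{\theta,s}+sL/m.$$
Each $g_\theta$ is a convex combination of the $2K$ functions $z_k$ and $z_k-1$, with weights $\alpha_k(1-c)$ and $\alpha_kc$. These functions take values in $[-1,1]$. Since $|g_\theta|\le1$ and $L\ge\log4>1$, for $s\ge1$ we have
$$G_d\ge\frac\kappa{2s}+\frac sm\ge\max\Big\{\sqrt{\frac\kappa m},\ \frac1m\Big\}.\tag{5}$$

**Lemma 2.** *There is a random variable $\xi\ge0$ with $\mathrm E\xi\le1/m$ such that, for all $\theta$ and all $s\in\{1,2,4,\dots\}$,*
$$G_d\le32\widehat G_d+8\xi,\qquad\widehat G_d\le32G_d+8\xi.$$

*Proof.* For any function $\phi$ with values in $[0,1]$, the inequalities $e^{-x}\le1-x/2$ and $e^x\le1+2x$ on $[0,1]$ give
$$\mathrm Ee^{m(P\phi/2-P_m\phi)}\le1,\qquad\mathrm Ee^{m(P_m\phi-2P\phi)}\le1.$$
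Apply these to $\bar\phi=w\,\psi_s(\bar g)$, where $\bar g$ is an average of $s$ of the $2K$ functions, with repetition allowed. There are at most $e^{sL}$ such averages, and $2\sum_se^{-sL}\le1$. A union bound therefore gives a variable $\xi\ge0$ with $\Pr(m\xi>x)\le e^{-x}$ such that, for all $s$ and $\bar g$,
$$\max\{P\bar\phi/2-P_m\bar\phi,\ P_m\bar\phi-2P\bar\phi\}\le2sL/m+\xi.\tag{6}$$

Now draw the $s$ functions independently from the weights representing $g_\theta$, and write $\mathrm E'$ for expectation over this draw. At each $z$, Hoeffding's lemma gives $\mathrm E'e^{\sqrt s|\bar g-g_\theta|}\le2e^{1/2}<4$. By Jensen's inequality, $\mathrm E'e^{-\sqrt s|\bar g-g_\theta|}\ge1/4$. Since $\log\psi_s$ is $\sqrt s$-Lipschitz,
$$\phi_{\theta,s}/4\le\mathrm E'\bar\phi\le4\phi_{\theta,s}.$$
Averaging the two inequalities in (6) over the draw completes the proof. $\square$

**Lemma 3.** *There are an absolute constant $A$ and a random variable $\zeta\ge0$ with $\mathrm E\zeta\le C(\sqrt{\kappa/m}+1/m)$ such that, for all $\theta$ and all $s\in\{1,2,4,\dots\}$,*
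$$|(P-P_m)f_\theta|\le A\widehat G_d+\zeta.$$

*Proof.* Define
$$T_s^\pm=\sup_\theta\big\{\pm(P-P_m)f_\theta-C_1(P+P_m)\phi_{\theta,s}\big\}.$$
We symmetrize with an offset, as in Liang et al. (2015). By Jensen's inequality, replacing $P$ by the empirical law of an independent sample can only increase $\mathrm ET_s^\pm$. Exchanging paired observations from the two samples leaves the offset unchanged. Hence
$$\mathrm ET_s^\pm\le\frac2m\mathrm E\sup_\theta\sum_{i=1}^m\big[\epsilon_if_\theta(Z_i,Y_i)-C_1\phi_{\theta,s}(Z_i,Y_i)\big]\le\frac{16sL}m.$$
The last step is Lemma 1 with $N=2K$, after absorbing $1-2Y_i$ into $\epsilon_i$.

Replacing $(Z_i,Y_i)$ by $(Z_i',Y_i')$ changes $T_s^\pm$ by at most $(1+C_1)\{w(Y_i)+w(Y_i')\}/m$. Since $\mathrm Ew(Y)^2\le\kappa$, the Efron–Stein inequality gives $\operatorname{Var}T_s^\pm\le C\kappa/m$. Put
$$a_s=\frac\kappa s+\frac sm,\qquad\xi'=\sum_{s,\pm}\big(T_s^\pm-\mathrm ET_s^\pm-a_s\big)_+.$$
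Using $(x-a)_+\le x^2/(4a)$ and summing over powers of two,
$$\mathrm E\xi'\le\frac{C\kappa}m\sum_s\min\Big\{\frac s\kappa,\frac ms\Big\}\le C\sqrt{\frac\kappa m}.$$
By (5), $a_s\le2G_d$. Therefore
$$|(P-P_m)f_\theta|\le C_1(G_d+\widehat G_d)+18G_d+\xi'.$$
Bounding $G_d$ by Lemma 2 gives the claim with $\zeta=\xi'+C\xi$. $\square$

**Proof of Theorem 1.** Take $A$ from Lemma 3. Average Lemmas 2 and 3 over the folds, and write $\bar\xi$ and $\bar\zeta$ for the averaged error variables. For all $\theta$ and all $s\in\{1,2,4,\dots\}$,
$$
\begin{aligned}
R(\hat\theta)-R(\theta)&\le\widehat R(\hat\theta)+A\widehat G(\hat\theta,\hat s)-\widehat R(\theta)+A\widehat G(\theta,s)+2\bar\zeta\\
&\le2A\widehat G(\theta,s)+1/m+2\bar\zeta\\
&\le64A\,G(\theta,s)+16A\bar\xi+1/m+2\bar\zeta.
\end{aligned}
$$
The last three terms have expectation at most $C(\sqrt{\kappa/m}+1/m)$. By (5), this number is at most $CG(\theta,s)$ for every sample and every $(\theta,s)$. This proves the theorem with $s$ restricted to powers of two.

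Rounding a real $s\ge1$ up to a power of two at most doubles $G$. For $s<1$ we have $G(\theta,s)\ge\kappa/2$, and there are two cases.

- If $\kappa\ge L/m$, then $G(\theta,1)\le2\kappa\le4G(\theta,s)$, so these values of $s$ change only the constant.
- If $\kappa<L/m$, then $G\ge\kappa/2$ for all $s\ge0$, and the theorem follows from $R\le\kappa$. $\square$

### A3. Justification of the Lower Bound

We use the $\varepsilon$-net theorem in the following form (Haussler & Welzl, 1987; Blumer et al., 1989).

**Theorem ($\varepsilon$-net theorem).** *For any probability measure on a finite subset of $\mathbb R^r$ and any $p\in(0,1/2]$, there is a set of at most $C(r/p)\log(1/p)$ points of that subset which meets every closed halfspace of measure at least $p$.*

The next lemma is a variant of known results on random $\pm1$ polytopes (Giannopoulos & Hartzoulaki, 2002). Random libraries were also used for lower bounds by Grønlund et al. (2019). We include a proof of the form we need.

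**Lemma 4.** *There is an absolute constant $C_2$ with the following property. If $a_1,\dots,a_r\in(0,1]$ and $K\ge C_2\,r\exp(8\sum_la_l^2)$, then there are $h_1,\dots,h_K\in\{-1,1\}^r$ whose convex hull contains $\prod_l[-a_l,a_l]$.*

*Proof.* Put $a_l'=a_l$ if $a_l\le1/2$, and $a_l'=1$ otherwise. Fix $u\in\mathbb R^r$. Let $\pi$ be the uniform law on $\{-1,1\}^r$. Let $\nu$ be the product law with coordinate means $a_l'\operatorname{sign}(u_l)$, where $\operatorname{sign}(0)=1$.

Under $\nu$, the variable $V=\langle h,u\rangle-\sum_la_l'|u_l|$ is a sum of independent centered terms. Each nondegenerate term has kurtosis $(1+3a_l^2)/(1-a_l^2)\le3$, so $\mathrm EV^4\le3(\mathrm EV^2)^2$. Hölder's inequality gives
$$\mathrm EV_+=\tfrac12\mathrm E|V|\ge\sqrt{\mathrm EV^2/12}.$$
By the Cauchy–Schwarz inequality, $\nu(V\ge0)\ge1/12$. This also holds if $V=0$ almost surely. A second application of that inequality gives
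$$\pi(V\ge0)\ge\frac{\nu(V\ge0)^2}{\prod_l\{1+(a_l')^2\}}\ge\frac1{144}\exp\Big(-4\sum_la_l^2\Big)=:p.$$

The $\varepsilon$-net theorem supplies at most $Cr/p^2$ sign vectors such that, for every $u$, one of them satisfies $\langle h,u\rangle\ge\sum_la_l|u_l|$. The right side is the support function of the box, so the convex hull of these vectors contains the box. Repeat vectors if necessary to obtain $K$ of them. $\square$

**Proof of Theorem 2(a).** Write $b=b(s)$, and set
$$\delta=\min\Big\{\frac12,\ \sqrt{\frac{s\log(K/s)}{1056\,nb}}\Big\},\qquad x=\frac{n\delta^2b}s\le\frac{\log(K/s)}{1056}.$$
We show that $\mathcal R_n\ge\delta b/32$.

*Bands and cells.* Put $t_j=2^j/\sqrt s$, and let $J\ge0$ be the least integer with $t_J\ge1/2$. Then $t_J\le1$ and $J+1\le2^J\le s$. Define the bands $B_0=(0,t_0]$ and $B_j=(t_{j-1},t_j]$ for $1\le j\le J$, and put $\mu_j=\mu(B_j)$. On $B_j$ we have $4^{-j}/2\le\psi_s\le4\cdot4^{-j}$. Hence
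$$b/4\le\kappa\sum_j\mu_j4^{-j}\le2b.\tag{7}$$

Let $\delta_j=\delta4^{-j}$, and assign $d_j=1+\lfloor8n\kappa\mu_j\delta_j^2\rfloor$ cells to band $j$. Give each cell $l$ of band $j$ the value $a_l=\min\{1,2t_j\}$. By (7), the total number $r$ of cells and their values satisfy
$$r\le s(1+16x),\qquad\sum_la_l^2\le4\sum_jd_jt_j^2\le6+64x.$$
It follows that
$$C_2\,r\exp\Big(8\sum_la_l^2\Big)\le C_2e^{48}s\,e^{528x}\le C_2e^{48}\sqrt{sK}\le K,$$
provided $K\ge(C_2e^{48})^2s$. Fix vectors $h_1,\dots,h_K$ from Lemma 4.

*The distributions.* Draw $M$ from $\mu$. If $M\in B_j$, draw a cell $l$ uniformly from the $d_j$ cells of that band. Draw an independent uniform sign $U$, and define the $k$th score by
$$z_k=\frac12+\frac{UM}{a_l}h_{kl}.$$
It lies in $[0,1]$, because $M\le a_l/2$. For $\sigma\in\{-1,1\}^r$, define the outcome by
$$P_\sigma(Y=1\mid M,l,U)=1-\lambda+\lambda(1-\lambda)\delta_j\sigma_lU.$$
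Averaging over $U$ shows that the prevalence is $1-\lambda$ and that $Y$ is independent of $M$.

By Lemma 4 there is a probability vector $\alpha$ with $\sum_k\alpha_kh_{kl}=\sigma_la_l$ for all $l$. For $\theta^*=(\alpha,1/2)$ we then have $g_{\theta^*}(Z)=\sigma_lUM$. Thus $\theta^*$ has margin $M$. The rule $Q_{\theta^*}$ is a Bayes rule given $(M,l,U)$, and hence also given $Z$. The law of $(Z,Y)$ therefore belongs to $\mathcal P(K,\lambda,\mu)$.

The map from $(M,l,U)$ to $Z$ does not depend on $\sigma$. We may therefore reveal $(M,l,U)$ to the procedure, which can only help it.

*Assouad's argument.* Suppose $\sigma$ and $\sigma'$ differ in one cell, belonging to band $j$. In that cell the two outcome probabilities differ by $\kappa\delta_j$. Each such probability $q$ satisfies $q(1-q)\ge\kappa/4$, since $\delta_j\le1/2$. The Kullback–Leibler divergence between Bernoulli laws with means $q'$ and $q$ is at most $(q'-q)^2/\{q(1-q)\}$. Hence
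$$\mathrm{KL}(P_\sigma^n,P_{\sigma'}^n)\le4n\kappa\delta_j^2\mu_j/d_j\le1/2.$$
By Pinsker's inequality, the total variation distance is at most $1/2$.

The two Bayes rules disagree throughout the cell. By (1), for any classifier, the contributions of this cell to the two excess risks add up to $\kappa\delta_j\mu_j/(2d_j)$. Their expectations under $P_\sigma^n$ and $P_{\sigma'}^n$, respectively, therefore add up to at least half of this amount. Averaging over $\sigma$, summing over cells and using (7),
$$\mathcal R_n\ge\frac\kappa8\sum_j\mu_j\delta_j\ge\frac{\delta b}{32}.\qquad\square$$

**Proof of Theorem 2(b).** The upper bound is Theorem 1 with $D=1$ and $\theta=\theta^*$.

For the lower bound, let $s_*>0$ be the unique solution of $b(s_*)=s_*L/n$, and put $s=\max\{1,s_*\}$. Then $s\le n$ and $sL/n\ge b(s)$. Since $K\ge n^2$ and $n\ge C$, we have $K\ge Cs$ and $\log(K/s)\ge\frac12\log K\ge L/4$. Part (a) gives $\mathcal R_n\ge c_0b(s)/2$.

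If $s_*\ge1$, then $\Delta_n\le b(s_*)+s_*L/n=2b(s)$. If $s_*<1$, then $\Delta_n\le b(0)=\kappa\le2b(1)=2b(s)$. In both cases $\mathcal R_n\ge c_0\Delta_n/4$, and decreasing $c_0$ completes the proof. $\square$
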